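# A Greedy Algorithm for Linear Cost Dynamic Lot Sizing in O(n log n) Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the single-item dynamic lot sizing problem over n periods with nonnegative linear costs and arbitrary capacities on production, inventory and backorders. Ahuja and Hochbaum showed that it can be solved in O(n log n) time. We give a short, self-contained proof of their theorem. Once the objective is written in terms of cumulative production, a single exchange argument shows that it is always safe to produce in the period that is currently cheapest. The resulting algorithm takes at most 4n steps and never revises a decision. Its only data structure is a binary tree of fixed shape. We also derive their O(n log n log U) bound for integer data and variables with nondecreasing convex production costs, where U ≥ 2 bounds the demands.

## 1. Introduction

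A manufacturer faces demands d₁, …, d_n ≥ 0 for one item. In period j it may produce up to u_j units at cost c_j each. For t < n, it may carry up to H_t units from period t to period t+1 at cost h_t each, and it may backorder up to B_t units from period t+1 to period t at cost b_t each. There is no stock or backlog at the start or at the end. The *lot sizing problem* is to meet all demands at least cost. Costs are nonnegative, and capacities may be zero or infinite; setting every B_t = 0 gives the problem without backorders. Arithmetic operations and comparisons take unit time.

Ahuja and Hochbaum [2008] solve this problem in O(n log n) time by successive shortest paths. They meet the demands in chronological order, so a path may run forward or backward in time and may cancel earlier backorders. Their implementation keeps one dynamic tree for forward paths and a list of dynamic trees for backward paths, and splits these trees as arcs become saturated.

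The bound can also be reached by dynamic programming on convex piecewise linear functions (Tseng and Luo [1996]), or through flows in series-parallel networks (Booth and Tarjan [1993]). These methods maintain an entire cost curve in a balanced search tree, and the production plan is recovered in a second pass. More elementary methods are known when the objective is linear in the production quantities, as it is without backorders. See Vidal et al. [2019] and, for 0–1 production, the greedy algorithm of Fink and Hurink [2020].

Our contribution is a simpler proof for the general problem. We start from the empty plan, in which every demand is overdue, and only ever add production. Inventory costs, backorder costs and the two corresponding capacities all become terms of the same form, so the algorithm does not distinguish among them. The proof needs no residual networks, flow optimality conditions or value functions. No tree is rebalanced, split or joined, and there is no recovery pass.

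The ingredients have precedents. Building up production monotonically under convex costs goes back at least to Veinott [1964]. After our reformulation, the greedy rule is an instance of the rule of Bein et al. [1985] for series-parallel networks; we prove it directly. Kaplan and Nussbaum [2013] implement a similar rule on trees, with one dynamic structure for costs and another for capacities. Exact penalties and segment trees are standard, and the use of segment trees to simulate shortest path augmentations is programming contest folklore. The scaling in Section 5 follows the idea of Hochbaum [1994]. No result from these works is assumed below.

Sections 2–4 prove the main theorem. Section 5 treats convex production costs and is not needed for it.

## 2. Lot Sizing in Terms of Cumulative Production

Write s⁺ = max{s, 0}, X_t = x₁ + … + x_t and D_t = d₁ + … + d_t. We define Z_t from a vector z in the same way. Set h_n = b_n = H_n = B_n = 0, and replace every infinite capacity by D_n.

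A *plan* is a vector x with 0 ≤ x_j ≤ u_j for all j. Under plan x, inventory minus backlog at the end of period t equals X_t − D_t. Since costs are nonnegative, it is best to hold (X_t − D_t)⁺ units and to backorder (D_t − X_t)⁺ units. The cost of the plan is therefore

$$C(x)=\sum_j c_jx_j+\sum_t\big[h_t(X_t-D_t)^+ + b_t(D_t-X_t)^+\big].$$

The plan is *feasible* if L_t ≤ X_t ≤ R_t for all t, where L_t = (D_t − B_t)⁺ and R_t = D_t + H_t. We move these constraints into the objective. Let

$$V(x)=\sum_t\big[(X_t-R_t)^+ + (L_t-X_t)^+\big],\qquad M=1+\sum_t(c_t+h_t+b_t).$$

Suppose that z is a feasible plan and x is a plan with X_t > R_t for some t. Let p, …, q be the maximal run of periods i around t on which X_i > Z_i. Then x_p > z_p and, if q < n, also x_{q+1} < z_{q+1}. We may thus lower x_p by a small ε > 0 and, if q < n, raise x_{q+1} by ε. This lowers X_p, …, X_q by ε, keeps each of them above Z_i ≥ L_i, and changes no other X_i. Hence V falls by at least ε while C rises by at most (M − 1)ε, so x does not minimize C + MV. The case X_t < L_t is the same with the directions reversed. Since V vanishes on feasible plans, we obtain:

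**Lemma 1.** *If a feasible plan exists, then every plan minimizing C + MV is feasible and solves the lot sizing problem.*

Now apply the identity (r − X)⁺ = (X − r)⁺ − X + r to the terms (D_t − X_t)⁺ and (L_t − X_t)⁺. Up to an additive constant, minimizing C + MV becomes

$$\text{minimize}\quad \sum_{j=1}^n a_jx_j+\sum_{k=1}^m w_k\,(X_{t_k}-r_k)^+\quad\text{subject to}\quad 0\le x_j\le u_j, \tag{P}$$

where all w_k ≥ 0 and r_k ≥ 0. We call a_j the *price* of period j. We call the kth term of the second sum a *hinge*, with *weight* w_k and *threshold* r_k. In our case

$$a_j=c_j-\sum_{t\ge j}(b_t+M)$$

and m = 3n. The three hinges with t_k = t are numbered 3t−2, 3t−1 and 3t. Their thresholds are L_t, D_t and R_t, and their weights are M, h_t + b_t and M. All these data can be computed in O(n) time.

## 3. Solving the Lot Sizing Problem in O(n²)

Consider any problem of the form (P). Let j be a period such that a_j ≤ 0, and a_j ≤ a_i whenever u_i > 0. Let

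$$\delta=\min\big(\{u_j\}\cup\{r_k: t_k\ge j\}\big).$$

This is the most that period j alone can produce without passing its capacity or a threshold.

Take an optimal plan z, and suppose that ε = δ − z_j > 0. Raise z_j to δ, and remove ε units from the other periods, *earliest first*. If they hold fewer than ε units, remove all they hold. Call the new plan z′.

The linear part of the objective does not increase: we add ε units at price a_j ≤ 0 and remove at most ε units, each priced at least a_j. For t < j we have Z′_t ≤ Z_t. For t ≥ j, the order of removal gives

$$Z'_t=\delta+(Z_t-z_j-\varepsilon)^+=\max\{\delta,Z_t\}.$$

Since δ ≤ r_k whenever t_k ≥ j, no hinge increases either. Thus z′ is optimal, which proves:

**Lemma 2.** *With j and δ as above, some optimal plan for (P) produces at least δ units in period j.*

The algorithm commits these δ units and repeats. Initially all periods and hinges are *live*, and they remain so until deleted.

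```
algorithm greedy-lot-sizing;
begin
    x := 0;
    while some live period has a negative price do
    begin
        select a live period j of least price;
        δ := min({u_j} ∪ {r_k : k is live and t_k ≥ j});
        x_j := x_j + δ;  u_j := u_j − δ;
        subtract δ from r_k for every k with t_k ≥ j;
        if u_j = 0 then delete period j
        else begin
            select a live hinge k with r_k = 0;
            add w_k to a_i for every i ≤ t_k, and delete hinge k;
        end;
    end;
end;
```

The choice of δ keeps all capacities and live thresholds nonnegative, and it makes u_j or some live threshold zero. Each iteration therefore deletes a period or a hinge, and there are at most n + m = 4n iterations.

Let the *current problem* be (P) with the current prices, capacities and live hinges. We claim the following invariant: *if z is optimal for the current problem, then x + z is optimal for the initial problem.* It holds at the start, and each kind of update preserves it.

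1. *Committing δ units.* Deleted periods have zero capacity, so Lemma 2 applies, and imposing z_j ≥ δ leaves the optimal value unchanged. Substituting δ + z_j for z_j then adds a constant to the objective, and subtracts δ from u_j and from every r_k with t_k ≥ j.

2. *Deleting a hinge.* A hinge with r_k = 0 equals the linear function w_k Z_{t_k}. Moving it into the prices does not change the objective.

At termination, every period with positive capacity has a nonnegative price. Hence z = 0 is optimal for the current problem, and x is optimal for the initial one. By Lemma 1, either x solves the lot sizing problem, or x is infeasible and no feasible plan exists. We can test feasibility, and list the inventories and backlogs, in O(n) time. With plain arrays, each iteration also takes O(n) time. We have shown:

**Theorem 1.** *The greedy algorithm solves the lot sizing problem, or shows it to be infeasible, in at most 4n iterations and O(n²) time.*

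## 4. The O(n log n) Implementation

### 4.1 A Tree of Fixed Shape

We need three operations on a list of N numbers v₁, …, v_N:

- *add(i, γ):* add γ to each of v_i, …, v_N;
- *delete(i):* set v_i to +∞;
- *findmin:* return a least entry and its position.

Pad the list with infinite entries so that N is a power of two. Represent it as v_i = e_i + g₁ + … + g_i, starting from e_i = v_i and g_i = 0. Then *add* changes only g_i, and *delete* changes only e_i.

Build a complete binary tree whose leaves are 1, …, N. The node above leaves p, …, q stores

$$S=g_p+\dots+g_q,\qquad \mu=\min_{p\le i\le q}\,(e_i+g_p+\dots+g_i),$$

together with a position attaining μ. These are obtained from its children in constant time, because

$$S=S_{\rm left}+S_{\rm right},\qquad \mu=\min\{\mu_{\rm left},\ S_{\rm left}+\mu_{\rm right}\}.$$

The tree is thus built in O(N) time, and its root answers *findmin*. After *add* or *delete*, we recompute the O(log N) nodes on the path from leaf i to the root.

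### 4.2 Complexity Analysis

Keep the prices in one such list, in the order a_n, …, a₁. Keep the thresholds in another, in the order r₁, …, r_{3n}. Selecting a period of least price, or a hinge of threshold zero, is one *findmin*. Updating the prices or the thresholds is one *add*, and each deletion is one *delete*.

It remains to compute δ. Temporarily subtract u_j from the thresholds with t_k ≥ j by calling *add*(3j−2, −u_j). Read the least threshold ρ, and undo the subtraction. The other thresholds are nonnegative, so δ = u_j + min{0, ρ}.

Each of the at most 4n iterations therefore takes O(log n) time. Moreover, every δ is an integer when the demands and capacities are integers. This completes the proof of the main theorem.

**Theorem 2 (Ahuja and Hochbaum [2008]).** *The lot sizing problem with nonnegative linear costs and arbitrary production, inventory and backorder capacities can be solved, or shown to be infeasible, in O(n log n) time and O(n) space. The plan found is integral if the demands and finite capacities are integers.*

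## 5. Convex Production Costs

Now let demands, capacities and plans be integral, and let U = max{2, d₁, …, d_n}. Suppose that the qth unit produced in period j costs c_j(q) ≥ 0, where c_j(q) is nondecreasing in q and can be evaluated in constant time. The other costs remain linear. Theorem 2 decides feasibility, so we assume that a feasible plan exists.

We work in phases. A phase starts with a power of two s and an integer vector ℓ ≥ 0 such that

(i) some optimal plan z satisfies z ≥ ℓ, and

(ii) D_n − Σ_j ℓ_j ≤ 2ns.

Initially ℓ = 0 and s is the least power of two that is at least U. Cut the units ℓ_j + 1, …, u_j of each period into consecutive *blocks* of size s, the last possibly shorter. Let ĉ_j(q) be the cost of the first unit in the block containing unit q. The phase computes a feasible plan x ≥ ℓ that is cheapest when the units above ℓ are charged according to ĉ.

*Carrying out a phase.* The proof of Lemma 1 applies to plans x ≥ ℓ if, in the definition of M, we use the largest unit cost of each period. Subtract ℓ₁ + … + ℓ_{t_k} from each r_k and replace negative thresholds by zero; the replacement changes the objective only by a constant. We obtain a problem (P) with one variable for each block.

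The blocks of a period occur in the same hinges, so their prices always rise together. It therefore suffices to store the first unfilled block of each period. When that block fills, two *add* operations replace its price by that of the next block, or we delete the period if no block remains. The final plan is feasible, so by (ii) at most 2n full blocks and n short blocks are filled. The phase thus has O(n) iterations and takes O(n log n) time.

*Passing to the next phase.* Among the optimal plans z ≥ ℓ, choose one minimizing Σ_i |z_i − x_i|. We claim that z_j ≥ x_j − s for every j.

Suppose that z_j < x_j − s. Then X_j > Z_j or X_{j−1} < Z_{j−1}. In the first case, let k be the first period after j with X_k ≤ Z_k. Otherwise, let k be the last period before j with X_{k−1} ≥ Z_{k−1}. Such a period exists because X_n = Z_n and X₀ = Z₀ = 0. In both cases x_k < z_k.

Move one unit from j to k in x, and one unit from k to j in z. Whenever X_t and Z_t change, the larger falls by one and the smaller rises by one. Both plans therefore remain feasible and at least ℓ. By convexity, their combined inventory and backorder cost does not rise. Their combined production cost, measured by ĉ for x and by c for z, changes by

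$$[\hat c_k(x_k+1)-c_k(z_k)]+[c_j(z_j+1)-\hat c_j(x_j)].$$

The first bracket is nonpositive because ĉ_k ≤ c_k and x_k + 1 ≤ z_k. The second is nonpositive because ĉ_j(x_j) ≥ c_j(x_j − s + 1). The cost of x cannot fall, so the cost of z does not rise. The new z is then optimal and closer to x, a contradiction.

Consequently, setting ℓ_j := max{ℓ_j, x_j − s} and then halving s preserves (i) and (ii). After O(log U) phases we reach s = 1. In that phase ĉ = c, so x is optimal by (i). This gives:

**Theorem 3.** *Suppose that demands, capacities and production quantities are integers, production costs are nondecreasing, convex and evaluable in constant time, and inventory and backorder costs are nonnegative and linear. Then the lot sizing problem can be solved, or shown to be infeasible, in O(n log n log U) time, where U = max{2, d₁, …, d_n}.*

## References

Ahuja, R.K., and D.S. Hochbaum. 2008. Solving linear cost dynamic lot-sizing problems in O(n log n) time. *Operations Research* **56**, 255–261.

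Bein, W.W., P. Brucker, and A. Tamir. 1985. Minimum cost flow algorithms for series-parallel networks. *Discrete Applied Mathematics* **10**, 117–124.

Booth, H., and R.E. Tarjan. 1993. Finding the minimum-cost maximum flow in a series-parallel network. *Journal of Algorithms* **15**, 416–446.

Fink, J., and J.L. Hurink. 2020. A greedy algorithm for local heating. arXiv:2001.08409.

Hochbaum, D.S. 1994. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research* **19**, 390–409.

Kaplan, H., and Y. Nussbaum. 2013. Min-cost flow duality in planar networks. arXiv:1306.6728.

Tseng, P., and Z.-Q. Luo. 1996. On computing the nested sums and infimal convolutions of convex piecewise-linear functions. *Journal of Algorithms* **21**, 240–266.

Veinott, A.F., Jr. 1964. Production planning with convex costs: A parametric study. *Management Science* **10**, 441–460.

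Vidal, T., D. Gribel, and P. Jaillet. 2019. Separable convex optimization with nested lower and upper constraints. *INFORMS Journal on Optimization* **1**, 71–90.
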